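\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Common Contracts for Ranked Agents:\\ An $O(\sqrt{\log n})$ Approximation,\\ Nearly Optimal under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal must offer the same contract to $n$ agents whose actions are observable and whose costs differ. Xiao et al.\ gave an $O(\log n)$ approximation for this problem, and an exact algorithm for agents who are ranked by ability and whose costs also obey increasing differences. We determine what the ranking alone is worth. For ranked agents, we give an $O(\sqrt{\log n})$ approximation in polynomial time and an approximation scheme in quasi-polynomial time. Under the randomized Exponential Time Hypothesis, for every $\varepsilon>0$, no polynomial-time algorithm has ratio $(\log n)^{1/2-\varepsilon}$, and no constant ratio is achievable in time $n^{O((\log n)^{1-\varepsilon})}$. More generally, if the agents can be divided into $w$ ranked classes, any ratio $r\ge2$ is achievable in time $2^{O(w(\log n/r)^2)}$ times a polynomial. When $w$ and $r$ are powers of $\log n$ and this time is superpolynomial, the same hypothesis shows that the power of $\log n$ in the exponent is optimal. These algorithms extend to real number actions with piecewise linear costs. For hidden actions with bounded rewards and costs, we obtain an additive PTAS for every fixed $w$.
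\end{abstract}

\section{Introduction}
In a principal-agent problem, one party pays another to act on its behalf. The principal announces how performance will be rewarded, and the agent then does whatever serves her best. When there are many agents, fairness often requires that all of them face the same terms. A firm, for instance, publishes one bonus schedule for its whole sales force. A bonus that is needed to motivate one employee can then be collected by another who would have done the work for less.

Xiao, Wang, Chen, Tang and Yang \cite{XWCTY} formalized this as the Multiple Agents Contract Problem. They showed that it is strongly NP-hard and gave an $O(\log n)$ approximation, where $n$ is the number of agents. They also solved it exactly under two assumptions. The first is that the agents are \emph{ranked}: a stronger agent has a lower cost for every action. The second is \emph{increasing differences}: there is one ordering of the actions along which the advantage of every agent over every weaker agent grows.

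The two assumptions are of very different strength. It is plausible that a senior salesperson finds every product easier to sell than a junior one does. Increasing differences further requires that every step in seniority help most with the same product, second most with the same other product, and so on. This single-crossing condition fails as soon as different skills are learned at different stages of a career. Without it, stronger agents need not take later actions, and the dynamic program of \cite{XWCTY} no longer applies. How well can the principal do with the ranking alone?

In this paper, we answer this question up to an arbitrarily small constant in the exponent. Ranked agents turn out to lie between the two known cases. The approximation threshold for polynomial time is $\sqrt{\log n}$, and the time needed for a nearly optimal contract is quasi-polynomial. The answer extends to populations that are not ranked, through their \emph{width} $w$, the least number of ranked classes into which they can be divided.

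\subsection{Our Contribution}
Let $m$ be the number of actions. We prove the following results.
\begin{enumerate}
\item Assume the randomized Exponential Time Hypothesis (ETH), and fix $\alpha\ge0$, $0\le\beta<1$ and $1\le\gamma<\alpha+2(1-\beta)$. On instances of width at most $(\log n)^\alpha$, ratio $O((\log n)^\beta)$ cannot be achieved in time $2^{O((\log n)^\gamma)}$, even when $m\le n$ (Theorem~\ref{thm:hard}). For ranked agents, this rules out ratio $(\log n)^{1/2-\varepsilon}$ in polynomial time.
\item For every $r\ge2$, we give an $r$-approximation in time $2^{O(w(\log n/r)^2)}\poly(n,m)$, which matches the exponent $\alpha+2(1-\beta)$ above. In polynomial time the ratio is $O(\sqrt{w\log n})$, which improves on $O(\log n)$ whenever $w=o(\log n)$. We also obtain a $1-\varepsilon$ fraction of the optimum in time $n^{O(w\log n/\varepsilon^2)}\poly(m)$ (Theorem~\ref{thm:alg}).
\item We extend these algorithms to real number actions with lower semicontinuous, piecewise linear costs (Theorem~\ref{thm:real}). For hidden actions, when agents differ only in their costs and all rewards and costs lie in $[0,1]$, we give an additive PTAS for every fixed width (Theorem~\ref{thm:hidden}).
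\end{enumerate}

The expression $(\log n/r)^2$ has a short explanation. Divide ranked agents into $\log n$ blocks of doubling size. For ratio $r$, it is enough to serve about $\log n/r$ blocks, and to know the utilities in each block to about one part in $\log n/r$ on average. Utilities are monotone in ability, so this takes $O(\log n/r)$ bits per block. Our algorithm guesses these bits and recovers a contract from them. Our reduction shows that almost as many bits can be made to encode an assignment to a 3SAT formula.

\subsection{Other Related Works}
After a change of variables, the problem is unit-demand envy-free pricing with unlimited supply. Guruswami et al.\ proved that this problem is APX-hard and gave a logarithmic approximation \cite{GHKKKM}. Briest \cite{Briest} and Chalermsook et al.\ \cite{CCKK} raised the hardness, under complexity assumptions, to $\log^{1-\varepsilon}n$. Chalermsook, Laekhanukit and Nanongkai obtained nearly tight trade-offs between time and approximation under ETH, with a square-root threshold in the number of \emph{items} \cite{CLN}. The buyers in these constructions are not ranked. From this line of work we borrow the use of geometrically growing values with geometrically shrinking multiplicities, and the idea of solving one part of an instance by exhaustive search. Letting one action encode about $\sqrt N$ variables of a formula of size $N$ is in the spirit of the birthday repetition of Aaronson, Impagliazzo and Moshkovitz \cite{AIM}.

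Chawla et al.\ study the transposed assumption, in which all buyers agree on an ordering of the items \cite{CRTT}. They give a PTAS, and they also use the width of a partial order as a parameter. Our results show that ordering the buyers has a different effect: under randomized ETH, it does not even permit a constant ratio in polynomial time.

For hidden actions, Bernasconi, Castiglioni and Celli give an additive PTAS when each type's costs are a multiple of one common cost vector \cite{BCC}. They group types whose costs are close. Ranked types need not be close to each other, and we use the monotonicity of their utilities instead.

Two standard tools enter our algorithms. The first is to give the agents a small share of the principal's profit, which makes a contract robust to errors. In pricing this idea is usually credited to Nisan (see \cite{CHK}), and D\"utting, Roughgarden and Talgam-Cohen use it for contracts \cite{DRT}. The related link between revenue and the change in utility under a scaling of prices appears in \cite{CTT}. The second tool is the bracketing of monotone functions by staircases \cite{VW}.

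\section{Problem Description}
We use the model of \cite{XWCTY}. There are $n\ge2$ agents, listed individually, and $m$ actions. Action $j$ yields a reward $\rho_j\ge0$ to the principal and costs agent $i$ an amount $c_{i,j}\ge0$. An additional \emph{zero action} has no reward, cost or payment. The principal posts a payment $t_j$ for each action. Agent $i$ takes an action maximizing $t_j-c_{i,j}$, with ties resolved in the principal's favor, and the principal collects $\rho_j-t_j$ from each agent who takes action $j$.

We call $v_{i,j}=\rho_j-c_{i,j}$ the \emph{surplus} and $p_j=\rho_j-t_j$ the \emph{margin}. Both are $0$ for the zero action $j=0$. The utility of agent $i$ is
\[
u_i(p)=\max_{0\le j\le m}(v_{i,j}-p_j).
\]
We write $\pi_i(p)$ for the margin of the action she takes, and say that she \emph{brings} this amount. The principal's payoff is $\Pi(p)=\sum_i\pi_i(p)$, and $\OPT$ is its maximum. An $r$-approximation has payoff at least $\OPT/r$. Logarithms are to base $2$.

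Resetting to $\rho_j$ every margin $p_j$ outside $[0,\rho_j]$ never lowers the payoff. Indeed, the reset actions then offer no positive utility. So an agent who took another action still has it as a best response, while an agent who took a reset action used to bring a negative amount. From now on, a \emph{contract} is a vector $p$ with $0\le p_j\le\rho_j$. We will often use the following form of the incentive constraints:
\begin{equation}\label{eq:ic}
\text{if agent $i$ takes action $j$, then } p_j\le p_{j'}+v_{i,j}-v_{i,j'}\text{ for every }j'.
\end{equation}

\begin{definition}
Agent $i'$ \emph{dominates} agent $i$ if $c_{i',j}\le c_{i,j}$ for all $j$. A \emph{chain} is a set of agents in which, of any two, one dominates the other. The \emph{width} $w$ is the least number of chains that partition the agents. The agents are \emph{ranked} if $w=1$.
\end{definition}

A partition into $w$ chains can be found in polynomial time by bipartite matching \cite{Fulkerson}. Under every contract, the utilities along a chain are nondecreasing from weak to strong. The actions and margins need not be monotone.

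\begin{example}
Two actions have rewards $6$ and $9$. Three ranked agents have costs $(3,9)$, $(3,5)$ and $(1,5)$, so their surpluses are $(3,0)$, $(3,4)$ and $(5,4)$. Under the margins $(3,4)$, they take actions $1,2,1$, and the payoff is $10$. This is optimal. If the weakest agent brings a positive amount, then $p_1\le3$, and the three agents bring at most $3$, $4$ and $3$ by \eqref{eq:ic}. Otherwise the payoff is at most $4+5$. Thus the strongest agent returns to the action of the weakest, which cannot happen under increasing differences.
\end{example}

\section{Hardness}
The randomized ETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $2^{cN}$. By the sparsification lemma, we may let $N$ be the number of clauses instead \cite{IPZ}.

\begin{theorem}\label{thm:hard}
Assume the randomized ETH. Fix constants $\alpha\ge0$, $0\le\beta<1$ and $1\le\gamma<\alpha+2(1-\beta)$. No algorithm, even a randomized one, computes an $O((\log n)^\beta)$-approximation in time $2^{O((\log n)^\gamma)}$ on all instances with width at most $(\log n)^\alpha$ and $m\le n$.
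\end{theorem}

The difficulty is that an action designed for one agent is at least as attractive to all stronger agents. We get around this by letting the surpluses climb a staircase with small steps. Once a weak agent is served, her action guarantees much stronger agents nearly all of their surplus. The principal can then collect only about one step from each of them, and within one step we are free to encode constraints.

We reduce from Label Cover. An instance consists of a bipartite multigraph $(A,B,E)$, label sets $\Sigma_A$ and $\Sigma_B$, and a (possibly partial) map $f_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\lambda$ of the vertices satisfies $e=(a,b)$ if $f_e(\lambda(a))=\lambda(b)$. A label of $a\in A$ is \emph{admissible} if $f_e$ is defined on it for every edge $e$ at $a$. We use the main theorem of Moshkovitz and Raz, with soundness $\sigma=(\log N)^{-2}$.

\begin{fact}[\cite{MR}]\label{fact:mr}
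A 3SAT formula with $N$ clauses can be transformed in time $2^{\polylog N}$ into a Label Cover instance with $|E|\le N^{1+o(1)}$, $1\le\log|\Sigma_A|\le\polylog N$ and $|\Sigma_B|\le\polylog N$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $\sigma|E|$ edges.
\end{fact}

\begin{lemma}\label{lem:red}
Fix $\eta\in(0,1)$. Let $N$ be large enough, and let $w,k,K\le N^{1/\eta}$ be positive integers with $k\ge N^\eta$ and $wk^2\ge N^{1+\eta}$. There is a randomized reduction, running in time $2^{O(K+k)}$, from 3SAT with $N$ clauses to instances with $n=wk(2^K-1)$ agents, at most $wK2^k$ actions and width at most $w$, such that the following holds with probability at least $3/4$.
\begin{enumerate}
\item If the formula is satisfiable, then $\OPT\ge\frac12wkK\,2^K$.
\item If the formula is unsatisfiable, then $\OPT\le19wk^2\,2^K$.
\end{enumerate}
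\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:mr}. If there are fewer than $wk$ edges, repeat all edges equally often so that their number lies between $wk$ and $2wk$. Let $M=|E|$ and $d=\lfloor k/\log|\Sigma_A|\rfloor$. We have $wk\le M\le\max\{N^{1+o(1)},2wk\}$ and $d\ge k/\polylog N$. Hence, for large $N$,
\begin{equation}\label{eq:par}
M|\Sigma_B|\le wk^2,\qquad dwk\ge4M,\qquad d\ge4\log(wK).
\end{equation}
We call the elements of $E\times\Sigma_B$ \emph{marks}. The instance is built as follows, with all random choices independent.

\begin{itemize}
\item Agents
\begin{itemize}
\item A \emph{cell} is a pair $(s,\nu)\in[K]\times[w]$, and $s$ is its \emph{level}. The cell contains $k$ \emph{types} $\tau=(s,\nu,\ell)$, $\ell\in[k]$. Each type of level $s$ consists of $2^{K-s}$ identical agents.
\item For each level and each mark, with probability $wk/(8M)$ we give the mark to one uniformly random type of that level. Let $Y(\tau)$ be the set of marks given to $\tau$. A type receives a given mark with probability $1/(8M)$, and types of the same level share no mark.
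\end{itemize}
\item Actions
\begin{itemize}
\item Each cell draws $d$ uniformly random edges, with replacement. It has one action for each way of assigning admissible labels to the endpoints of these edges in $A$. This gives at most $2^k$ actions per cell. The level of an action is that of its cell.
\item Action $j$ carries a set $Z(j)$ of marks. Whenever $j$ assigns label $\lambda(a)$ to $a$ and $e=(a,b)$ is any edge of $E$, the set $Z(j)$ contains $(e',f_e(\lambda(a)))$ for all edges $e'$ at $b$. It contains no other marks.
\item Every action has reward $\rho=2^{K+1}k+1$.
\end{itemize}
\item Costs
\begin{itemize}
\item Action $j$ is a \emph{favorite} of $\tau=(s,\nu,\ell)$ if it belongs to the cell of $\tau$, or if its level is below $s$ and $Z(j)\cap Y(\tau)\ne\emptyset$.
\item The cost of $j$ for type $\tau$ is $\rho-v_{\tau,j}\ge1$, where
\[
v_{\tau,j}=\begin{cases}
2^s(k+\ell),&\text{if $j$ is a favorite of $\tau$},\\
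2^s(k+\ell-1),&\text{if $j$ is not a favorite and has level below $s$},\\
0,&\text{otherwise.}
\end{cases}
\]
\end{itemize}
\end{itemize}

Fix $\nu$ and order the types $(s,\nu,\ell)$ lexicographically by $(s,\ell)$. Along this order, the surplus of any action is $0$ on an initial segment, and from then on it lies in $[2^s(k+\ell-1),2^s(k+\ell)]$. Each of these intervals ends where the next begins, also between levels, because $2^s\cdot2k=2^{s+1}k$. So these types form a chain, and the width is at most $w$. The bounds on size and running time are immediate.

\medskip\noindent\emph{The satisfiable case.}
Fix a labeling $\lambda$ that satisfies all edges, and let $Z^*=\{(e,\lambda(b)):e=(a,b)\in E\}$. Since $|Z^*|=M$, each $Y(\tau)$ meets $Z^*$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the $wkK$ types have $Y(\tau)\cap Z^*=\emptyset$.

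In each cell $(s,\nu)$, select the action that agrees with $\lambda$ and give it margin $2^s$. Give all other actions margin $\rho$. Selected actions carry only marks in $Z^*$. Consider a type $\tau=(s,\nu,\ell)$ with $Y(\tau)\cap Z^*=\emptyset$. The selected action of its own cell gives utility $2^s(k+\ell-1)>0$. A selected action of level $s'<s$ gives $2^s(k+\ell-1)-2^{s'}$, and no other action gives positive utility. So each of the $2^{K-s}$ agents of this type brings $2^s$. The payoff is at least $\frac12wkK\,2^K$.

\medskip\noindent\emph{Two properties of the unsatisfiable case.}
Suppose the formula is unsatisfiable. We show that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(P1)] Any $wk$ actions from distinct cells together carry at least $M/(4\sigma)$ distinct marks.
\item[(P2)] For every set $Z$ of at least $M/(4\sigma)$ marks, fewer than $wk^2$ types have $Y(\tau)\cap Z=\emptyset$.
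\end{itemize}

For (P1), the probability that some $wk$ cells together draw fewer than $M/2$ distinct edges is at most
\[
(wK)^{wk}\cdot2^M\cdot2^{-dwk}\le2^{-dwk/2},
\]
by a union bound over the cells and the set of edges drawn, and by \eqref{eq:par}. Suppose this does not happen. Take $wk$ actions from distinct cells. Let $Z$ be the union of their marks, and let $E'$ be the set of edges drawn by their cells, so that $|E'|\ge M/2$. For $b\in B$, the set $L_b=\{\xi:(e,\xi)\in Z\}$ is the same for all edges $e$ at $b$, and $|Z|=\sum_{(a,b)\in E}|L_b|$.

Give each endpoint in $A$ of an edge of $E'$ a label that one of the $wk$ actions assigns to it. Give each $b$ with $L_b\neq\emptyset$ a uniformly random label from $L_b$, and label the remaining vertices arbitrarily. For $e=(a,b)\in E'$, the image under $f_e$ of the label of $a$ lies in $L_b$, so $e$ is satisfied with probability $1/|L_b|$. Fact~\ref{fact:mr} and the Cauchy--Schwarz inequality give
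\[
\sigma M\ge\sum_{(a,b)\in E'}\frac1{|L_b|}\ge\frac{|E'|^2}{|Z|}\ge\frac{M^2}{4|Z|},
\]
which proves (P1).

For (P2), fix $Z$ and a set of $T=wk^2$ types, of which $T_s$ have level $s$. The probability that none of them receives a mark of $Z$ is
\[
\prod_s\left(1-\frac{T_s}{8M}\right)^{|Z|}\le\exp\left(-\frac{T}{32\sigma}\right).
\]
By \eqref{eq:par} there are at most $2^T$ sets $Z$, and there are at most $(wkK)^T$ sets of types. Since $\log(2wkK)=O(\log N)$ while $1/\sigma=\log^2N$, a union bound proves (P2).

\medskip\noindent\emph{The payoff in the unsatisfiable case.}
Assume (P1) and (P2), and fix any contract $p$. Agents of one type bring the same amount, so we may assume that they take the same action. For a type $\tau$ of level $s$, let $x_\tau$ be the margin of this action divided by $2^s$. Then $\Pi(p)=2^K\sum_\tau x_\tau$. We discard the types with $x_\tau=0$. Each remaining type takes an action with positive surplus, which belongs to its own cell or to a lower level.

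Let $s_0$ be the lowest level of a remaining type, and let $j_0$ be the action of such a type. The level of $j_0$ is at most $s_0$, and $p_{j_0}\le2k\cdot2^{s_0}$. For a type of level $s>s_0$, no surplus exceeds that of $j_0$ by more than $2^s$. Hence \eqref{eq:ic} gives
\begin{equation}\label{eq:x}
x_\tau\le2k\cdot2^{s_0-s}+1.
\end{equation}
This also holds for $s=s_0$, since a margin paid never exceeds the surplus. Each level has $wk$ types, so the levels $s_0\le s<s_0+k$ contribute at most $wk(4k+k)=5wk^2$ to $\sum_\tau x_\tau$.

The types of level $s\ge s_0+k$ have $x_\tau\le2$, by \eqref{eq:x} and $2k\le2^k$. We divide them into three classes.
\begin{enumerate}
\item \emph{The type takes an action that is not a favorite.} Then $j_0$ offers at least the same surplus, so $x_\tau\le2k\cdot2^{s_0-s}$. This class contributes at most $wk\cdot2k\cdot2^{1-k}\le2wk$.

\item \emph{The type takes a favorite $j$ of a lower level.} Charge the type to one mark in $Z(j)\cap Y(\tau)$. Now fix a mark $z$. At most one type per level is charged to it. Suppose the lowest of these types has level $s$ and takes action $j$, so that $p_j\le2^{s+1}$. Every other type charged to $z$ also has $j$ as a favorite, and by \eqref{eq:ic} it pays a margin of at most $p_j$. The total charged to $z$ is thus at most $2(1+\frac12+\frac14+\cdots)=4$. By \eqref{eq:par}, this class contributes at most $4wk^2$.

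\item \emph{The type takes an action of its own cell.} Call a cell \emph{active} if it contains a type of this class, and sort the active cells by level. The first $wk$ of them (or all, if there are fewer) contribute at most $2wk^2$.

Suppose there are more, and let $s^*$ be the level of the last of these $wk$ cells. From each of them, choose an action taken by a type of this class. The chosen actions have margins at most $2^{s^*+1}$. By (P1), the union $Z$ of their marks has size at least $M/(4\sigma)$. All types of this class in the other active cells have level at least $s^*$.
\begin{itemize}
\item Those of level $s^*$ contribute at most $2wk$.
\item Those of level $s>s^*$ with $Y(\tau)\cap Z\ne\emptyset$ have a chosen action as a favorite. Hence $x_\tau\le2^{s^*+1-s}$, and they contribute at most $2wk$ in total.
\item Those with $Y(\tau)\cap Z=\emptyset$ contribute at most $2wk^2$, by (P2).
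\end{itemize}
\end{enumerate}
Adding up, $\sum_\tau x_\tau\le13wk^2+6wk\le19wk^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose some algorithm achieves ratio $C(\log n)^\beta$, with $C\ge1$, in the stated time. By repetition, we may assume that it succeeds with probability $0.99$. Choose $\kappa$ with $1/(\alpha+2-2\beta)<\kappa<1/\gamma$. Given a formula with $N$ clauses, set
\[
K=\lceil N^\kappa\rceil,\qquad w=\lfloor K^\alpha\rfloor,\qquad k=\left\lfloor\frac{K^{1-\beta}}{100C}\right\rfloor.
\]
Then $wk^2=\Theta(N^{\kappa(\alpha+2-2\beta)})$, so Lemma~\ref{lem:red} applies with a small constant $\eta$. For large $N$, its instance has $m\le2^K\le n\le2^{2K}$ and width at most $(\log n)^\alpha$.

Suppose that the reduction and the algorithm both succeed, which has probability above $2/3$. If the formula is satisfiable, the algorithm finds a contract with payoff at least
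\[
\frac{wkK\,2^K}{4CK^\beta}\ge25wk^2\,2^K.
\]
Otherwise no payoff exceeds $19wk^2\,2^K$. We have decided 3SAT in time $2^{O(K^\gamma)}=2^{o(N)}$, a contradiction.
\end{proof}

The ranking in \cite{XWCTY} is strict, and the case $\alpha=0$ of Theorem~\ref{thm:hard} holds for strict rankings too. List the agents from weak to strong, and lower the cost of each nonzero action for the $i$th agent by $i/n^2$. No payoff decreases. Conversely, given a contract $p$ for the new instance, the margins $\max\{0,p_j-1/n\}$ lose at most $1/n$ per agent in the old one. So $\OPT$ changes by at most $1$, which the gap above absorbs.

The next section gives a quasi-polynomial approximation scheme for ranked agents, so one cannot expect their approximation to be NP-hard. Exact optimization, however, is.

\begin{proposition}
Computing $\OPT$ for ranked agents is strongly NP-hard.
\end{proposition}
\begin{proof}
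The general problem is NP-hard with polynomially bounded integer data \cite{XWCTY}. Raising negative surpluses to $0$ does not change $\OPT$, so let all surpluses lie in $[0,V]$ with $V\ge1$. Margins above $V$ are then unnecessary.

Add an action $*$ and give all actions reward $\rho=(n+1)V+1$. Give agent $i$ surplus $iV+1$ for $*$ and $iV+1+v_{i,j}$ for each old action $j$. Add $W=n\rho+1$ agents with surplus $1$ for $*$ and $0$ for the other actions. The agents are now ranked.

Setting $p_*=1$ and adding $1$ to the old optimal margins yields $W+n+\OPT$, where $\OPT$ is the old optimum. No contract does better. If $p_*>1$, the payoff is at most $n\rho<W$. If $p_*\le1$, the old agents face the old instance with margins $p_j-p_*$ and with $*$ as the zero action. They bring at most $np_*+\OPT$, and the new agents bring at most $W$.
\end{proof}

\section{Bounded Width}
We now give algorithms that match Theorem~\ref{thm:hard}. Fix a partition of the agents into $w$ chains. Let $y_i=\max_{0\le j\le m}v_{i,j}$, number the agents so that $y_1\ge\cdots\ge y_n$, and let
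\[
R=\max_i\,iy_i=i^*y_{i^*}.
\]
We assume $R>0$, since otherwise $\OPT=0$. The approximation in \cite{XWCTY} uses the \emph{uniform contract} $p_j=\min\{\rho_j,y_{i^*}\}$. Under it, an action of largest surplus is a best response for each agent $i\le i^*$, and has margin $y_{i^*}$. So its payoff is at least $R$.

Divide the agents into $K=\lfloor\log n\rfloor+1$ \emph{blocks} $\{i:2^b\le i<2^{b+1}\}$, $0\le b<K$. Block $b$ has at most $2^b$ agents, each with $y_i\le R/2^b$. Hence
\begin{equation}\label{eq:R}
R\le\OPT\le\sum_iy_i\le KR.
\end{equation}
The uniform contract can lose a logarithmic factor even for ranked agents. For example, take $n$ actions with reward $1$, and let $v_{i,j}=1/j$ for $j\ge i$ and $v_{i,j}=0$ otherwise. The uniform contract earns $1$, while the margins $p_j=1/j$ earn $\sum_i1/i$.

To do better we need two lemmas. The first says that an upper estimate of the utilities, accurate on average, is enough to recover a good contract. We do not need to know which actions the agents take.

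\begin{lemma}\label{lem:recover}
Let $S$ be a nonempty set of agents, $g\in\mathbb R_{\ge0}^S$ and $\delta\in(0,1)$. Define
\begin{equation}\label{eq:pg}
q_j=\max\Bigl\{0,\ \max_{i\in S}(v_{i,j}-g_i)\Bigr\},\qquad p^g=(1-\delta)q.
\end{equation}
Then $p^g$ is a contract. For every contract $p$ with $u_i(p)\le g_i$ for all $i\in S$,
\[
\Pi(p^g)\ge(1-\delta)\sum_{i\in S}\left(\pi_i(p)-\frac{g_i-u_i(p)}{\delta}\right).
\]
\end{lemma}
\begin{proof}
Clearly $0\le q_j\le\rho_j$ and $q_0=0$. For $i\in S$ we have $v_{i,j}-g_i\le v_{i,j}-u_i(p)\le p_j$, so $q\le p$. Suppose agent $i\in S$ takes action $j$ under $p$ and action $j'$ under $p^g$. Then
\begin{align*}
g_i+\delta q_{j'}&\ge v_{i,j'}-(1-\delta)q_{j'}\\
&\ge v_{i,j}-(1-\delta)q_j\\
&\ge v_{i,j}-(1-\delta)p_j=u_i(p)+\delta\pi_i(p).
\end{align*}
The first inequality follows from \eqref{eq:pg}, the second from the choice of $j'$, and the third from $q\le p$. Under $p^g$, this agent brings $(1-\delta)q_{j'}$, and agents outside $S$ bring nonnegative amounts. Summing over $S$ proves the lemma.
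\end{proof}

The second lemma says that few estimates have to be tried. It is the only place in this section where the width is used.

\begin{lemma}\label{lem:cover}
Let $S$ be a union of at most $L$ blocks, and let $h$ be a positive integer. We can enumerate a family $\mathcal G(S,h)\subset\mathbb R_{\ge0}^S$ of at most $4^{whL}$ vectors such that, for every contract $p$, some $g\in\mathcal G(S,h)$ satisfies
\[
g_i\ge u_i(p)\ \text{ for all }i\in S,\qquad\sum_{i\in S}(g_i-u_i(p))\le\frac{2LR}{h}.
\]
\end{lemma}
\begin{proof}
Intersecting the blocks of $S$ with the chains gives at most $wL$ \emph{pieces}. Consider a piece with $\ell$ agents in block $b$, and let $U=R/2^b$. Listed from weak to strong, these agents have nondecreasing utilities in $[0,U]$. Cut the list into at most $h$ consecutive groups of size at most $\lceil\ell/h\rceil$. On this piece, we allow every nondecreasing vector that is constant on each group and has values in $\{0,U/h,2U/h,\ldots,U\}$. There are at most $\binom{2h}{h}\le4^h$ such vectors. Let $\mathcal G(S,h)$ consist of all combinations over the pieces.

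Given $p$, assign to each group the utility of its strongest member, rounded up to a multiple of $U/h$. On the piece above, rounding causes a total error of at most $\ell U/h$. Besides its strongest member, a group has at most $\lceil\ell/h\rceil-1\le\ell/h$ agents. Each of them has a further error of at most the range of the utilities in the group, and these ranges sum to at most $U$. So the error on the piece is at most $2\ell U/h$. The sizes of the pieces in block $b$ sum to at most $2^b$, so the error on each block is at most $2R/h$.
\end{proof}

This leads to the following algorithm, with parameters $L$, $h$ and $\delta$.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxrule-2\fboxsep\relax}{%
\begin{enumerate}
\item Partition the $K$ blocks into $\lceil K/L\rceil$ \emph{bands} of at most $L$ blocks each.
\item For each band $S$ and each $g\in\mathcal G(S,h)$, form the contract $p^g$ in \eqref{eq:pg}.
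\item Among these contracts and the uniform contract, output one with the largest payoff.
\end{enumerate}}}
\medskip

The algorithm evaluates at most $K4^{whL}+1$ contracts. Let $\ALG$ be the payoff of its output. Under an optimal contract, the agents of some band bring at least $\OPT/\lceil K/L\rceil$. Applying Lemmas~\ref{lem:recover} and~\ref{lem:cover} to this band gives
\begin{equation}\label{eq:alg}
\ALG\ge\max\left\{R,\ (1-\delta)\left(\frac{\OPT}{\lceil K/L\rceil}-\frac{2LR}{\delta h}\right)\right\}.
\end{equation}
It remains to choose the parameters. Running times below count arithmetic operations.

\begin{theorem}\label{thm:alg}
On instances of width $w$, there are deterministic algorithms that compute
\begin{enumerate}
\item for any $\varepsilon\in(0,1)$, a contract with payoff at least $(1-\varepsilon)\OPT$ in time $2^{O(w\log^2n/\varepsilon^2)}\poly(n,m)$;
\item for any $r\ge2$, an $r$-approximation in time $2^{O(w(\log n/r)^2)}\poly(n,m)$;
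\item an $O(\sqrt{w\log n})$-approximation in time $\poly(n,m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, take $L=K$, $\delta=\varepsilon/2$ and $h=\lceil2K/\delta^2\rceil$. By \eqref{eq:R} and \eqref{eq:alg},
\[
\ALG\ge(1-\delta)(\OPT-\delta R)\ge(1-\varepsilon)\OPT.
\]

For part 2, if $r\ge K$, the uniform contract suffices by \eqref{eq:R}. If $r<6$, use part 1 with $\varepsilon=1/2$. Otherwise, let $r'=\lfloor r/6\rfloor\ge r/12$, and take $\delta=1/2$ and $L=h=\lceil K/r'\rceil\le13K/r$. There are at most $r'$ bands, so \eqref{eq:alg} gives
\[
\OPT/r'\le2\ALG+4R\le6\ALG.
\]
The number of contracts per band is at most $4^{wL^2}=2^{O(w(\log n/r)^2)}$.

Part 3 is part 2 with $r=2\sqrt{w\log n}$.
\end{proof}

Combining Theorems~\ref{thm:hard} and~\ref{thm:alg} gives the thresholds announced in the introduction.

\begin{corollary}
Assume the randomized ETH, and fix $\alpha\in[0,1]$ and $\varepsilon\in(0,1/2)$.
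\begin{enumerate}
\item For width at most $(\log n)^\alpha$, ratio $O((\log n)^{(1+\alpha)/2})$ is achievable in polynomial time, and ratio $O((\log n)^{(1+\alpha)/2-\varepsilon})$ is not. Ranked agents are the case $\alpha=0$.
\item For ranked agents, every constant ratio above $1$ is achievable in time $n^{O(\log n)}\poly(m)$, and no constant ratio is achievable in time $n^{O((\log n)^{1-\varepsilon})}\poly(m)$.
\end{enumerate}
\end{corollary}

These bounds leave factors of $(\log n)^{o(1)}$ undetermined.

\section{Real Number Actions}
In the second model of \cite{XWCTY}, an agent chooses the reward $x\in[0,1]$ that she produces, at a cost $c_i(x)\ge0$ with $c_i(0)=0$. The principal posts a payment function $t(x)\ge0$. We allow any $t$ under which each agent has a best response that the principal likes most, and $\OPT$ is the supremum of the payoff. Dominance and width are defined as before.

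We assume that the costs are lower semicontinuous and piecewise linear, and that they are given by explicit lists of pieces and values at breakpoints. Jumps are allowed, so the step functions used in \cite{XWCTY} are included.

\begin{theorem}\label{thm:real}
Theorem~\ref{thm:alg} holds for real number actions with such costs, with $m$ replaced by the total number of pieces.
\end{theorem}
\begin{proof}
Let $v_i(x)=x-c_i(x)$, $v_i^+=\max\{0,v_i\}$ and $y=\max_{i,x}v_i(x)$. This maximum is attained at a breakpoint, where $0$ and $1$ count as breakpoints. We may assume $y>0$. Fix $\delta\in(0,1/2)$ and let $\theta=\delta^2y/(2n)$.

Collect all breakpoints, and all points at which a nonconstant piece of some $v_i$ equals a multiple of $\theta$ in $[0,y]$. Then add one point between each two consecutive collected points. The resulting set $X$ has size $O(mn/\delta^2)$. For each $x\in[0,1]$ there is $\hat x\in X$ with $|v_i^+(x)-v_i^+(\hat x)|\le\theta$ for all $i$. The discrete instance with action set $X$ has width at most $w$, and its optimum satisfies $\OPT_X\ge y$ by \eqref{eq:R}.

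Take any payment function, under which agent $i$ chooses $x_i$, has utility $u_i\ge0$ and brings $\pi_i$. On $X$, let $q(x)=\max\{0,\max_i(v_i(x)-u_i)\}$, and offer the margins $(1-\delta)q$. Suppose agent $i$ now chooses $x'$. If $\pi_i>\theta$, then $v_i(\hat x_i)\ge u_i+\pi_i-\theta$. In this case we also have $q(\hat x_i)\le\pi_i+\theta$, because $v_{i'}^+(x_i)-u_{i'}\le\pi_i$ for all $i'$. Therefore
\[
u_i+\delta q(x')\ge v_i(x')-(1-\delta)q(x')\ge v_i(\hat x_i)-(1-\delta)q(\hat x_i)\ge u_i+\delta\pi_i-2\theta.
\]
So $q(x')\ge\pi_i-2\theta/\delta$, and this is trivially true if $\pi_i\le\theta$. Summing over the agents gives $\OPT_X\ge(1-\delta)(\OPT-\delta y)$. Since $y\le\OPT_X$, we get $\OPT_X\ge(1-2\delta)\OPT$.

Conversely, extend a contract on $X$ by paying nothing elsewhere. The added actions offer no positive utility, so the old choices remain best responses and the payoff does not fall. The extension is allowed, since any new best responses lie in the closed set $\{x:c_i(x)=0\}$, on which the payment is then zero.

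For part 1 of Theorem~\ref{thm:alg}, take $\delta=\varepsilon/4$ and solve the instance on $X$ with accuracy $\varepsilon/2$. For part 2 with $r\ge4$, take $\delta=1/4$ and use ratio $r/2$ on $X$. The remaining cases follow from these two.
\end{proof}

\section{Hidden Actions}
Finally, we let the principal observe only a random outcome. There is a finite set $\Omega$ of outcomes, with rewards $\rho\in[0,1]^\Omega$. Action $j\in\{0,\ldots,m\}$ induces a distribution $F_j$ on $\Omega$, the same for all agents. It costs agent $i$ an amount $c_{i,j}\in[0,1]$, with $c_{i,0}=0$. A contract is now a payment vector $t\in\mathbb R_{\ge0}^\Omega$. Agent $i$ has utility $u_i(t)=\max_j(F_j\cdot t-c_{i,j})$ and brings $\pi_i(t)=F_j\cdot(\rho-t)$, where $j$ is the action she takes.

We allow arbitrary weights $\mu_i\ge0$ with $\sum_i\mu_i=1$, and let $\OPT$ be the supremum of $\Pi(t)=\sum_i\mu_i\pi_i(t)$. This is Bayesian contract design with finitely many types that differ in their costs. The single-dimensional types of \cite{BCC} are a special case of width $1$.

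\begin{theorem}\label{thm:hidden}
In this model, for width $w$ and any $\varepsilon\in(0,1)$, a contract with payoff at least $\OPT-\varepsilon$ can be found by solving $(m+1)^{O(w/\varepsilon^2)}$ linear programs of size polynomial in the input and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/3$, $h=\lceil1/\delta^2\rceil$ and $t^\delta=(1-\delta)t+\delta\rho$. Moving from $t$ to $t^\delta$ changes the utility of action $j$ by $\delta F_j\cdot(\rho-t)$. Applying this to the actions taken under $t$ and under $t^\delta$ gives
\begin{equation}\label{eq:env}
\delta\,\Pi(t)\le D(t)\le\frac{\delta}{1-\delta}\,\Pi(t^\delta),\qquad\text{where }D(t)=\sum_i\mu_i\bigl(u_i(t^\delta)-u_i(t)\bigr).
\end{equation}

Cut each chain into $h$ consecutive groups of equal weight, splitting agents into identical copies where necessary. For a group $G$, let $\mu(G)$ be its weight, and let $G^-$ and $G^+$ be its weakest and strongest members. Define
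\[
\Phi(t)=\sum_G\mu(G)\bigl(u_{G^-}(t^\delta)-u_{G^+}(t)\bigr).
\]
Under any contract, the utilities along a chain are monotone. They vary by at most $1$, because costs lie in $[0,1]$. So replacing every agent by $G^-$, or every agent by $G^+$, changes the weighted sum of utilities by at most $1/h$. Hence $D(t)-2/h\le\Phi(t)\le D(t)$.

To maximize $\Phi$, enumerate the at most $(m+1)^{wh}$ ways of assigning an action to each $G^-$. Replace each $u_{G^-}(t^\delta)$ by the utility of the assigned action, which is affine in $t$. Each $u_{G^+}(t)$ is a maximum of affine functions, so maximizing the resulting expression over $t\ge0$ is a linear program. It is bounded by \eqref{eq:env}. The best solution $\hat t$ over all assignments maximizes $\Phi$, and we output $\hat t^\delta$. By \eqref{eq:env} and $\OPT\le1$,
\[
\Pi(\hat t^\delta)\ge\frac{1-\delta}{\delta}\,\Phi(\hat t)\ge(1-\delta)\left(\OPT-\frac{2}{\delta h}\right)\ge\OPT-\varepsilon.\qedhere
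\]
\end{proof}

\end{document}
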